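# A Short Convergence Proof for Projected Splitting Methods for a Class of Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the convergence theorems of Mezzadri and Galligani for the projected Jacobi and Gauss–Seidel methods. These concern horizontal linear complementarity problems whose two matrices have positive diagonals and are strictly diagonally dominant by columns. We estimate the sum of the errors over all iterations, which removes the difference between the two methods. One inequality then gives existence and uniqueness of the solution, convergence from every starting point and a geometric error bound. The results of the same authors for non-strict dominance, which require irreducibility or a chain condition, follow by rescaling the equations. No result from complementarity theory or spectral theory is used.

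**Keywords** Horizontal linear complementarity problem · Projected methods · Diagonal dominance · Global convergence

**Mathematics Subject Classification** 65K05 · 65H10 · 90C33

## 1 Introduction

The horizontal linear complementarity problem (HLCP) asks for two nonnegative, orthogonal vectors that satisfy a linear system involving two matrices, $A$ and $B$. It contains the linear complementarity problem (LCP) [1] as the case $B=I$, and its unique solvability for every right-hand side is characterized by the column $\mathcal W$-property [2]. Mezzadri and Galligani [3] introduced projected Jacobi and Gauss–Seidel methods for it. Their main result [3, Theorems 2.1 and 3.1] is that both methods converge from any starting point when $A$ and $B$ have positive diagonals and are strictly diagonally dominant by columns. Later work includes modulus-based methods [4], notions of dominance and irreducibility for sets of matrices [5] and iterations for extended HLCPs [6].

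The analysis in [3] takes existence and uniqueness from [2] and treats the two methods separately. For the Jacobi method, it is a contraction estimate in an $l^1$-norm. The Gauss–Seidel method needs a considerably longer argument, since one sweep can increase the error in that norm. Short proofs are available for related problems. For linear systems, both methods can be handled together by eigenvalue localization [7], and single relaxations can be analyzed through weighted $l^1$-norms of the residual [8]. For LCPs, the usual approach is to majorize the error by a nonnegative matrix of spectral radius less than one (see [9] and, recently, [10, Sect. 5.2]). However, the direct analogue of this majorization fails for HLCPs, as we show in Sect. 5.

Here we avoid proving that anything decreases during a sweep. The two methods differ only in whether certain components are read at iteration $k$ or at iteration $k+1$, and this no longer matters once the errors are summed over $k$. The sum turns out to be finite, and the whole theorem follows, including existence and uniqueness. Bounding a truncated sum by a constant plus a fraction of itself is the familiar small-gain argument of control theory [11]. The scalar identity (5) below, which we prove again, and the summation by columns both come from [3]. Our contribution is the proof obtained by combining these ideas, and we know of no earlier proof of the theorem that is as simple.

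Section 2 recalls the methods, and Sect. 3 proves the main theorem. In Sect. 4, we deduce from it the remaining theorem of [3], on non-strict dominance. Section 5 compares the proof with the earlier arguments, and Sect. 6 concludes the paper.

## 2 The Projected Jacobi and Gauss–Seidel Iterations for HLCPs

Let $A,B\in\mathbb R^{n\times n}$ have positive diagonal entries and let $\boldsymbol c\in\mathbb R^n$. A solution of the HLCP$(A,B,\boldsymbol c)$ is a pair $\boldsymbol z=(\boldsymbol x,\boldsymbol y)\in\mathbb R^{2n}$ such that

$$
A\boldsymbol x-B\boldsymbol y=\boldsymbol c,\qquad \boldsymbol x\ge \boldsymbol 0,\quad \boldsymbol y\ge \boldsymbol 0,\qquad \boldsymbol x^{\mathrm T}\boldsymbol y=0. \tag{1}
$$

Both methods start from an arbitrary $\boldsymbol z^{(0)}\in\mathbb R^{2n}$, which need not be nonnegative or complementary. For $k=0,1,\dots$ and $i=1,\dots,n$, they compute

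$$
w_i^{(k)}=c_i-\sum_{j\ne i}\Big(a_{ij}\,x_j^{(k+\sigma_{ij})}-b_{ij}\,y_j^{(k+\sigma_{ij})}\Big), \tag{2}
$$

$$
x_i^{(k+1)}=\max\Big\{0,\frac{w_i^{(k)}}{a_{ii}}\Big\},\qquad y_i^{(k+1)}=\max\Big\{0,-\frac{w_i^{(k)}}{b_{ii}}\Big\}. \tag{3}
$$

The *projected Jacobi method* has $\sigma_{ij}=0$ for all $j\neq i$. The *projected Gauss–Seidel method* has $\sigma_{ij}=1$ for $j<i$ and $\sigma_{ij}=0$ for $j>i$.

Since $a_{ii},b_{ii}>0$, the update (3) is equivalent to

$$
a_{ii}x_i^{(k+1)}-b_{ii}y_i^{(k+1)}=w_i^{(k)},\qquad x_i^{(k+1)},\,y_i^{(k+1)}\ge0,\qquad x_i^{(k+1)}y_i^{(k+1)}=0. \tag{4}
$$

With the iteration indices removed, (2) and (4) are exactly (1). Hence, a sequence started at a solution is constant, and the limit of any convergent sequence of iterates is a solution.

We need one observation on real numbers. If $s,t,\bar s,\bar t\ge0$ and $st=\bar s\bar t=0$, then $(s-\bar s)(t-\bar t)=-s\bar t-\bar s t\le0$, and therefore

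$$
|s-\bar s|+|t-\bar t|=|(s-t)-(\bar s-\bar t)|. \tag{5}
$$

## 3 Convergence for *A*, *B* Strictly Diagonally Dominant

Define

$$
\|\boldsymbol z\|:=\sum_{j=1}^n\big(a_{jj}|x_j|+b_{jj}|y_j|\big),\qquad
\mu:=\max_{1\le j\le n}\ \max\Big\{\sum_{i\ne j}\frac{|a_{ij}|}{a_{jj}},\ \sum_{i\ne j}\frac{|b_{ij}|}{b_{jj}}\Big\}.
$$

Then $\|\cdot\|$ is a norm on $\mathbb R^{2n}$, and strict diagonal dominance of $A$ and $B$ by columns means that $\mu<1$. The following statement comprises Theorems 2.1 and 3.1 of [3].

**Theorem 3.1** *Suppose that $A$ and $B$ have positive diagonal entries and are strictly diagonally dominant by columns. Then, for every $\boldsymbol c\in\mathbb R^n$, problem (1) has exactly one solution $\boldsymbol z^*$, and both the projected Jacobi and the projected Gauss–Seidel iterates converge to $\boldsymbol z^*$ from every $\boldsymbol z^{(0)}\in\mathbb R^{2n}$.*

*Proof* Let $\{\boldsymbol z^{(k)}\}$ and $\{\bar{\boldsymbol z}^{(k)}\}$ be any two sequences generated by the same method, and set

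$$
u_j^{(k)}=\big|x_j^{(k)}-\bar x_j^{(k)}\big|,\qquad v_j^{(k)}=\big|y_j^{(k)}-\bar y_j^{(k)}\big|,\qquad e_k=\big\|\boldsymbol z^{(k)}-\bar{\boldsymbol z}^{(k)}\big\|.
$$

By (4) and (5), and then by (2),

$$
a_{ii}u_i^{(k+1)}+b_{ii}v_i^{(k+1)}=\big|w_i^{(k)}-\bar w_i^{(k)}\big|
\le\sum_{j\ne i}\Big(|a_{ij}|\,u_j^{(k+\sigma_{ij})}+|b_{ij}|\,v_j^{(k+\sigma_{ij})}\Big). \tag{6}
$$

Sum over $i=1,\dots,n$ and $k=0,\dots,K-1$. For fixed $i$ and $j$, the indices $k+\sigma_{ij}$ are distinct and lie in $\{0,\dots,K\}$. Thus,

$$
\sum_{k=1}^{K}e_k\ \le\ \sum_{k=0}^{K}\sum_{j=1}^n\sum_{i\ne j}\Big(|a_{ij}|\,u_j^{(k)}+|b_{ij}|\,v_j^{(k)}\Big)\ \le\ \mu\sum_{k=0}^{K}e_k. \tag{7}
$$

This says that $(1-\mu)\sum_{k=0}^K e_k\le e_0$ for every $K$, so

$$
\sum_{k=0}^{\infty}e_k\le\frac{e_0}{1-\mu}<\infty. \tag{8}
$$

First take $\bar{\boldsymbol z}^{(k)}=\boldsymbol z^{(k+1)}$. By (8), the increments of $\{\boldsymbol z^{(k)}\}$ are absolutely summable. Hence, the sequence converges, and its limit $\boldsymbol z^*$ solves (1). Next, take $\bar{\boldsymbol z}^{(k)}$ constantly equal to an arbitrary solution. By (8), $e_k\to0$, so this solution is $\boldsymbol z^*$. □

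The same inequality also gives a rate, which the proof in [3] provides only for the Jacobi method.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, both methods satisfy*

$$
\big\|\boldsymbol z^{(m)}-\boldsymbol z^*\big\|\le\frac{\mu^m}{1-\mu}\,\big\|\boldsymbol z^{(0)}-\boldsymbol z^*\big\|,\qquad m=1,2,\dots \tag{9}
$$

*Proof* Take $\bar{\boldsymbol z}^{(k)}=\boldsymbol z^*$ and put $T_m=\sum_{k\ge m}e_k$. Applying (7) to the iteration started at $\boldsymbol z^{(m)}$ and letting $K\to\infty$ gives $T_{m+1}\le\mu T_m$. Hence, $e_m\le T_m\le\mu^mT_0$, and (8) bounds $T_0$. □

## 4 Convergence for *A*, *B* Weakly Diagonally Dominant

The non-strict case needs no further analysis of the iterates. Multiplying the $i$-th rows of $A$, $B$ and $\boldsymbol c$ by a positive number multiplies $w_i^{(k)}$, $a_{ii}$ and $b_{ii}$ by that number. Such a scaling therefore changes neither the solutions of (1) nor the iterates (3), and it suffices to find scalings that make the dominance strict.

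Column $j$ of a matrix $R$ with positive diagonal is *dominant* if $r_{jj}\ge\sum_{i\ne j}|r_{ij}|$, and *strictly dominant* if the inequality is strict. The matrix is *irreducibly diagonally dominant by columns* if it is irreducible, all its columns are dominant and at least one is strictly dominant. A *column representative* of $\{A,B\}$ is a matrix whose $j$-th column is, for each $j$, the $j$-th column of $A$ or that of $B$.

The two hypotheses below are those of [3, Theorem 4.1], where (i) is used for uniqueness and (ii) for convergence. We show that each gives both conclusions. The link is condition (C) in the proof, a two-matrix form of weakly chained diagonal dominance [12,13]. For one matrix, scaling to strict dominance is classical (see [14]). Related conditions for sets of matrices are studied in [5], and we claim no priority for (C).

**Theorem 4.1** *Suppose that $A$ and $B$ have positive diagonal entries, that all their columns are dominant, and that one of the following holds:*

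*(i) every column representative of $\{A,B\}$ is irreducibly diagonally dominant by columns;*

*(ii) for some index $p$, column $p$ is strictly dominant in both matrices and, for both $R=A$ and $R=B$,*

$$
\sum_{i=j+1}^{p}r_{ij}\ne0\quad\text{for all } j<p,\qquad \sum_{i=p}^{j-1}r_{ij}\ne0\quad\text{for all } j>p.
$$

*Then all the conclusions of Theorem 3.1 hold.*

*Proof* We first show that either hypothesis implies the following condition.

> (C) For every $S\subsetneq\{1,\dots,n\}$, including $S=\emptyset$, there is $j\notin S$ such that, in each of $A$ and $B$, column $j$ is strictly dominant or has a nonzero entry in a row indexed by $S$.

Suppose that (C) fails for some $S$. For each $j\notin S$, choose a $j$-th column, from $A$ or $B$, that is not strictly dominant and vanishes in the rows indexed by $S$. Complete these columns to a column representative. This matrix has no strictly dominant column if $S=\emptyset$, and it is reducible otherwise. Thus, (i) implies (C).

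Under (ii), take $j\notin S$ as close as possible to $p$. If $j=p$, both columns are strictly dominant. Otherwise, the sums in (ii) for column $j$ run over rows indexed by $S$, and each has a nonzero term. Thus, (ii) implies (C).

Now let $S$ be the set of indices whose columns are strictly dominant in both matrices, and suppose that $S\ne\{1,\dots,n\}$. Multiply the rows indexed by $S$ by a number $\theta\in\,]0,1[$, so close to $1$ that the columns indexed by $S$ remain strictly dominant. In every other column, the diagonal entry is unchanged and no entry increases in modulus, while any nonzero entry in a row indexed by $S$ strictly decreases in modulus. Hence, the index $j$ supplied by (C) now has a strictly dominant column in both matrices.

The scaling preserves the zero patterns, the dominant columns and the strictly dominant columns, so (C) still holds and the step can be repeated. After at most $n$ steps, all columns are strictly dominant and Theorem 3.1 applies. □

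## 5 Comparison and Analysis

An example shows why two more obvious arguments do not prove Theorem 3.1. Let $n\ge3$, let $P$ be the cyclic shift $P\boldsymbol x=(x_n,x_1,\dots,x_{n-1})^{\mathrm T}$, and take

$$
A=I-\mu P,\qquad B=I-\mu P^{\mathrm T},\qquad \boldsymbol c=\boldsymbol 0,\qquad \tfrac23\le\mu<1.
$$

The theorem applies, and $\boldsymbol z^*=\boldsymbol 0$.

First, the contraction estimate for the Jacobi method does not extend to the Gauss–Seidel method. From $\boldsymbol x^{(0)}=(0,\dots,0,1)^{\mathrm T}$ and $\boldsymbol y^{(0)}=\boldsymbol 0$, one Gauss–Seidel sweep gives $\boldsymbol x^{(1)}=(\mu,\mu^2,\dots,\mu^n)^{\mathrm T}$ and $\boldsymbol y^{(1)}=\boldsymbol 0$. The norm of the error grows from $1$ to $\mu+\dots+\mu^n>1$. Letting $n\to\infty$ also shows that, for these values of $\mu$, the factor $1/(1-\mu)$ in (9) cannot be reduced independently of $n$.

Second, one might imitate the LCP theory by setting $d_j^{(k)}=a_{jj}u_j^{(k)}+b_{jj}v_j^{(k)}$ and weakening (6) to

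$$
d_i^{(k+1)}\le\sum_{j\ne i}\max\Big\{\frac{|a_{ij}|}{a_{jj}},\frac{|b_{ij}|}{b_{jj}}\Big\}\,d_j^{(k+\sigma_{ij})}.
$$

In the example, the coefficients in each row add up to $2\mu>1$. The constant sequence $d_j^{(k)}=1$ satisfies this inequality, which therefore cannot imply convergence. In (7), by contrast, the contributions of $A$ and $B$ are kept apart until their columns have been summed.

The proof in [3] also keeps them apart, but it compares consecutive Gauss–Seidel sweeps. It must therefore split every column at the diagonal, construct an auxiliary monotone sequence from the upper triangular parts and recover the error by comparing limits. Table 1 lists what replaces each part of that analysis.

**Table 1** Steps in [3] and in the present proof

| Conclusion | Argument in [3] (numbering of [3]) | Present argument |
|---|---|---|
| Existence and uniqueness | Quoted from the theory of the column $\mathcal W$-property | Inequality (8) |
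| Jacobi convergence | Contraction estimate, (9)–(12) | Inequality (8) |
| Gauss–Seidel convergence | Triangular splitting, monotone sequence and comparison of limits, (18)–(24) | Inequality (8) |
| Non-strict dominance | Eigenvalue localization, the column $\mathcal W$-property and a componentwise induction on limits for each method | Row scaling and Theorem 3.1 |

## 6 Conclusions

For HLCPs whose matrices have positive diagonals and are strictly diagonally dominant by columns, the distances between two runs of the projected Jacobi method, or two runs of the projected Gauss–Seidel method, have a finite sum. This follows from a sign observation and the triangle inequality. Together with the completeness of $\mathbb R^{2n}$, it proves the main result of [3] at full strength, including the existence and uniqueness that were quoted there. The same estimate gives a geometric error bound for both methods, and the non-strict cases considered in [3] reduce to the strict case by a scaling that leaves the iterates unchanged.
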